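\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{property}{Property}[section]
\newtheorem{theorem}[property]{Theorem}
\newtheorem{definition}[property]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\title{A Stochastic Pseudo Numerical Method That Stays in the\\ High-Density Region with a Dimension-Free Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion network is reliable only near the noisy data on which it was trained, and pseudo numerical methods were proposed to keep the sampler in that region. However, the known guarantees for general data in $\R^d$ show that a sampler stays there only when its number of steps grows with $d$. We give a stochastic pseudo linear two-step method, run on a Poisson time grid, whose number of steps does not grow with $d$. For every data distribution with a finite second moment, its trajectory law $Q$ and the exact trajectory law $P$ satisfy $\KL(Q\|P)=O(dL^2/N)$, up to the initialization error and the network error at the queried points. Here $L\ge1$ is the logarithmic range of the noise level and $N\ge4L$ is the mean number of network evaluations. This direction of the divergence, unlike the usual one, limits the probability of atypical samples even when $N\ll d$. Now suppose that the data have second moment at most $d$, and that the network has per-coordinate error at most a small multiple of $w/\sqrt L$ on a band of relative width $w$ around all but $e^{-w^2d}$ of the noisy data. The network may be arbitrary elsewhere. In every sufficiently large dimension, $O(L^2/w^2)$ evaluations, started at a noise level of order $1/w$, keep all queries in the band and produce a point near the data with high probability. We also show that every algorithm needs $\Omega(1/w)$ evaluations. For $N\ll d$, these results control the quality of samples and not their diversity.
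\end{abstract}

\section{Introduction}

Denoising Diffusion Probabilistic Models (DDPMs) \citep{sohl,ho} generate data by calling a denoising network at a decreasing sequence of noise levels. Denoising Diffusion Implicit Models (DDIMs) \citep{song} and pseudo numerical methods (PNDMs) \citep{liu} need only a few dozen calls, even for images with hundreds of thousands of coordinates.

\citet{liu} base their method on a geometric observation. The noisy data occupy a narrow band, which they treat as a manifold, and the network cannot be trusted outside it. A fast sampler must therefore take long steps without leaving the band. They split each step into a gradient part and a transfer part, and they show that the DDIM transfer makes no error when it receives the exact noise. For general data, even a perfect network returns only the conditional mean of the noise. Their convergence analysis then has constants that depend on the data and the dimension. This leaves a basic question: \emph{how many steps are needed to stay in the band, and must this number grow with the dimension $d$?}

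Later theory does not answer it. For general data, the divergence of the true law from the law of an $N$-step DDPM is of order $d/N$, up to logarithms \citep{benton,conforti}. When $N\ll d$, such a bound allows almost every generated sample to be meaningless (see Section \ref{sec:directions}). Bounds in total variation exclude this, but under the standard assumption on the network they require nearly $\sqrt d$ evaluations from every algorithm \citep{xun}. We discuss more related work in Appendix \ref{app:related}.

We show that the number of steps need not grow with $d$. Our sampler changes DDPM in two ways. It draws the noise levels from a Poisson process, and it evaluates the network after a short DDIM transfer made with the previous prediction. The result is a pseudo linear two-step method. Each evaluation lowers a certain energy, and on a Poisson grid this decrease pays for the error made between evaluations. The argument needs no Lipschitz constant. Let $L\ge 1$ be the logarithmic range of the noise level. Our results are:

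\begin{itemize}[leftmargin=*]
\item For all data with a finite second moment and $N\ge4L$, the divergence of the sampler's trajectory from the exact one is $O(dL^2/N)$, plus initialization and network errors. For low-dimensional data, $dL$ can be replaced by the metric entropy of the support (Theorem \ref{thm:kl}). To our knowledge, earlier bounds in this direction need smoothness assumptions or grow faster than $d$.
\item Let the data have second moment at most $d$, and let the network have per-coordinate error at most a small multiple of $w/\sqrt L$ on a band of width $w$ (Definition \ref{def:band}). For large $d$ and an initial noise level of order $1/w$, $O(L^2w^{-2}\log(1/\delta))$ evaluations keep every query in the band and reach the data with probability $1-\delta$ (Theorem \ref{thm:band}). Neither the step count nor the tolerated error depends on $d$.
\item The order $d/N$ for trajectories cannot be improved with the same transfer part (Property \ref{pr:sharp}). A polynomial dependence on $1/w$ is necessary for every algorithm (Theorem \ref{thm:lower}).
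\end{itemize}

Our transfer part injects noise. We make no claim about the deterministic samplers of \citet{liu}.

\section{Background}

In this section, we fix the notation, recall two transfer parts and explain why the direction of the divergence matters.

\subsection{Denoising Diffusion Models}

Let $X\sim\mu$ be the data, let $S\subseteq\R^d$ be the support of $\mu$, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Write $p_\sigma$ for the law of $X+\sigma Z$. The notation of \citet{liu} is recovered by $x=x_t/\sqrt{\bar\alpha_t}$ and $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. The exact noise prediction is
\[
\epsilon_*(x,\sigma)=\E[Z\mid X+\sigma Z=x].
\]
A network is any measurable function $\epsilon_\theta(x,\sigma)$ with values in $\R^d$. Its data prediction is $x-\sigma\epsilon_\theta(x,\sigma)$.

Take a grid $\smax=\sigma_0>\sigma_1>\dots>\sigma_{n+1}=\smin$ and put $L=\log(\smax/\smin)$. The \emph{exact trajectory} on this grid is the noising chain
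\begin{equation}\label{eq:exact}
x_{n+1}\sim p_{\smin},\qquad x_{k-1}\sim\mathcal N\big(x_k,(\sigma_{k-1}^2-\sigma_k^2)I\big).
\end{equation}
Our grid is random. We write $P$ for the joint law of the grid and the exact trajectory, and $Q$ for the joint law of the grid and the sampler's states $(x_0,\dots,x_{n+1})$. The grid has the same law under both.

\subsection{Transfer Part}

Given a data prediction $u$, the DDIM transfer $\phi$ and the DDPM transfer $\chi$ move a state from level $\sigma$ to level $\sigma'=\rho\sigma$, where $0<\rho<1$:
\begin{equation}\label{eq:transfer}
\begin{split}
\phi(x,u,\sigma,\sigma')&=u+\rho(x-u),\\
\chi(x,u,\sigma,\sigma')&=u+\rho^2(x-u)+\sigma'\sqrt{1-\rho^2}\,Z.
\end{split}
\end{equation}
Each use of $\chi$ draws a fresh $Z$. A gradient part is a rule for computing $u$ from network evaluations.

\subsection{Direction of the Divergence}\label{sec:directions}

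Let $p$ be the target and $q$ the output law. The bound $\KL(p\|q)\le d/N$ holds for $q=e^{-d/N}p+(1-e^{-d/N})\nu$ with any law $\nu$. It therefore says very little about a generated sample when $N\ll d$. In the other direction, data processing gives
\begin{equation}\label{eq:fano}
q(A)\le\frac{\KL(q\|p)+\log2}{\log(1/p(A))}.
\end{equation}
So if $\KL(q\|p)\le d/N$ and $p(A)\le e^{-\eta d}$, then $q(A)\le(1/N+1/d)/\eta$. This is useful for fixed $N$ however large $d$ is. The difficulty is that $\KL(q\|p)$ is an average over the sampler's law. That law may be nearly singular with respect to $p$, so identities that hold on average under $p$ cannot be applied to it.

\section{Pseudo Numerical Method on the High-Density Region}

In this section, we first describe the high-density region and give the algorithm. Then we rewrite the algorithm in continuous time and state its energy balance. Finally, we derive the convergence order and show that the sampler stays in the region. All proofs are in the appendix.

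\subsection{High-Density Region}

\begin{definition}\label{def:band}
Let $0<w\le1$. A jointly measurable family of sets $(G_\sigma)_{\sigma>0}$ is a \emph{band of width $w$} if, for every $\sigma$, the closed ball of radius $w\sigma\sqrt d$ around $X+\sigma Z$ lies in $G_\sigma$ with probability at least $1-e^{-w^2d}$. A network is \emph{$\kappa$-accurate on the band} if
\[
|\epsilon_\theta(x,\sigma)-\epsilon_*(x,\sigma)|\le\kappa\sqrt d\qquad\text{for all }\sigma>0,\ x\in G_\sigma .
\]
\end{definition}

For example, the tubes $\{x:\dist(x,S)\le(1+3w)\sigma\sqrt d\}$ form a band of width $w$ by Gaussian concentration. A band can also be much smaller than these tubes. The sampler is not told what the band is.

This assumption and the usual $L^2(p_\sigma)$ assumption are not comparable. Ours requires the exceptional set to have exponentially small mass. On the other hand, it permits a constant error per coordinate, while the usual total variation bounds need an error per coordinate below $d^{-1/2}$.

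\subsection{Algorithm}

The parameters are the mean number $N$ of evaluations and a weight $b\in(0,1)$. Throughout, $c=1-b$.

\begin{algorithm}[h]
\caption{Pseudo linear two-step method on a Poisson grid}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the points $s_1<\dots<s_n$ of a Poisson process of rate $N/L$ on $(0,L)$
\STATE Set $s_0=0$, $s_{n+1}=L$ and $\sigma_k=\smax e^{-s_k}$
\STATE $x_0\sim\mathcal N(0,\smax^2I)$, \ $u_0=0$
\FOR{$k=1,\dots,n$}
\STATE $x_k=\chi(x_{k-1},u_{k-1},\sigma_{k-1},\sigma_k)$
\STATE $y_k=\phi(x_k,u_{k-1},\sigma_k,c\sigma_k)=c\,x_k+b\,u_{k-1}$
\STATE $u_k=y_k-c\sigma_k\,\epsilon_\theta(y_k,c\sigma_k)$
\ENDFOR
\RETURN $x_{n+1}=\chi(x_n,u_n,\sigma_n,\sigma_{n+1})$
\end{algorithmic}
\end{algorithm}

Setting $b=0$ would give DDPM on a random grid. Eliminating $x_k$ and writing $\rho=\sigma_{k+1}/\sigma_k$, we find that the query points satisfy
\[
y_{k+1}=\chi(y_k,\bar u_k,c\sigma_k,c\sigma_{k+1}),\qquad
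\bar u_k=u_k+\frac{b\rho^2}{1-\rho^2}(u_k-u_{k-1}).
\]
Thus the method has a linear two-step gradient part and makes one evaluation per step, like the S-PNDM of \citet{liu}. We denote the network error at the $k$th query by
\[
r_k=\epsilon_\theta(y_k,c\sigma_k)-\epsilon_*(y_k,c\sigma_k).
\]

\subsection{Formula Transformation}

For $a>0$, define the smooth function
\[
U(z,a)=-\log\E\,e^{-|z-aX|^2/2}.
\]
The density of $aX+Z$ is $(2\pi)^{-d/2}e^{-U(\cdot,a)}$, and $\nabla U(z,a)=\epsilon_*(z/a,1/a)$, where the gradient is in $z$. We have
\begin{equation}\label{eq:U}
U\ge0,\qquad \nabla^2U\preceq I,\qquad |\nabla U|^2\le2U.
\end{equation}
Indeed, $I-\nabla^2U$ is the posterior covariance of $aX$, and then $0\le U(z-\nabla U,a)\le U-|\nabla U|^2/2$.

We extend Algorithm \ref{alg} to times $s\in[0,L]$. Put $a_s=e^s/\smax$ and $a'_s=a_s/c$. Let $u(s)$ be the latest data prediction at time $s$. In terms of the noise estimate $\xi=(x-u)/\sigma$, the transfer $\chi$ reads $\xi\mapsto\rho\xi+\sqrt{1-\rho^2}Z$. So we may take
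\begin{equation}\label{eq:ou}
\dd\xi_s=-\xi_s\,\dd s+\sqrt2\,\dd B_s\quad\text{between evaluations},
\end{equation}
where the Brownian motion $B$, the grid and $\xi_0\sim\mathcal N(0,I)$ are independent. Define
\[
z_s=a_su(s)+\xi_s,\qquad z'_s=a'_su(s)+\xi_s,\qquad
e_s=\nabla U(z'_s,a'_s),\qquad v_s=\xi_s-e_s.
\]
All processes are right-continuous. An evaluation changes $u$ and $\xi$ and leaves $z$ unchanged. At the grid times, $z_{s_k}=x_k/\sigma_k$ and $z'_{s_k-}=y_k/(c\sigma_k)$. The network returns $\hat e_k=e_{s_k-}+r_k$. Line 7 of the algorithm then gives the jumps
\begin{equation}\label{eq:jumps}
a'\Delta u=j_k,\qquad\Delta\xi=-c\,j_k,\qquad\Delta z'=b\,j_k,
\qquad j_k:=\xi_{s_k-}-\hat e_k=v_{s_k-}-r_k.
\end{equation}

\subsection{Energy Balance}

We define the heat $H$, the energy $\mathcal E$ and the work $W$ by
\begin{equation}\label{eq:heat}
\begin{split}
H_s&=\tfrac12|\xi_0|^2+\int_0^s(d-|\xi_t|^2)\,\dd t+\sqrt2\int_0^s\xi_t\cdot\dd B_t,\\
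\mathcal E_s&=c\,U(z'_s,a'_s)+\tfrac b2|\xi_s|^2,\qquad W_s=\mathcal E_s-H_s.
\end{split}
\end{equation}
By It\^o's formula, $H$ has the same increments as $|\xi|^2/2$ between evaluations. It has no jumps. The first property says that the work controls the likelihood ratio.

\begin{property}\label{pr:ratio}
Along the sampler's trajectory, $\ell=\log(\dd Q/\dd P)$ equals $U(z_L,a_L)-H_L$. Moreover,
\begin{equation}\label{eq:ell}
c\,\ell\le W_L+bH_L\qquad\text{and}\qquad\ell\le W_L+bJ(z_L),
\end{equation}
where $J(z)=U(z,a_L)-\frac12\dist(z,a_LS)^2\ge0$.
\end{property}

The second property is the main step of the paper.

\begin{property}\label{pr:work}
Between evaluations,
\begin{equation}\label{eq:drift}
\dd W_s=c\,|v_s|^2\,\dd s-c\sqrt2\,v_s\cdot\dd B_s.
\end{equation}
At the $k$th evaluation,
\begin{equation}\label{eq:drop}
\Delta W\le\frac{bc}2\left(|r_k|^2-|v_{s_k-}|^2\right).
\end{equation}
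\end{property}

Both properties are proved in Appendix \ref{app:energy}. The same quantity $|v|^2$ appears in (\ref{eq:drift}) and (\ref{eq:drop}), with opposite signs. A Poisson process of rate $2/b$ makes the two terms cancel in expectation. Therefore we never have to show that the denoiser varies slowly.

\subsection{Convergence Order}

\begin{theorem}\label{thm:kl}
Let $\E|X|^2<\infty$ and $2L/N\le b<1$. For any network, put
\[
\Gamma=\frac{\E|X|^2}{2c^2\smax^2}+\frac b2\,\E\sum_{k=1}^n|r_k|^2 .
\]
Then Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:kl}
\KL(Q\|P)\le\Gamma+\frac bc\,d\left(L+\frac12\right).
\end{equation}
If also $b\le1/6$ and $S$ is covered by $K$ balls of radius $\smin/\sqrt d$, then
\begin{equation}\label{eq:klk}
\KL(Q\|P)\le2\Gamma+b\,(4\log K+22).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:kl}. Suppose, for example, that $\E|X|^2\le d$, $L\ge1$, $b=2L/N\le1/2$, and the network is $\kappa$-accurate everywhere. The output law $q$ then satisfies
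\begin{equation}\label{eq:simple}
\frac1d\KL(q\|p_{\smin})\le\frac{6L^2}N+\kappa^2L+\frac2{\smax^2}.
\end{equation}
By (\ref{eq:fano}), a number of steps independent of $d$ makes any event of true probability $e^{-\eta d}$ unlikely, provided that the last two terms are small compared with $\eta$ and $d$ is large. If $p_{\smin}$ satisfies Talagrand's inequality $W_2^2\le2C_T\KL(\cdot\|p_{\smin})$, then (\ref{eq:simple}) also bounds the Wasserstein error per coordinate, with no smoothness assumption. For $N\gg dL^2$ and negligible $\Gamma$, Pinsker's inequality gives convergence in total variation.

\subsection{Sample on Manifolds}

Theorem \ref{thm:kl} measures the network error at the points that the sampler visits. The next theorem shows that these points lie in the band, so the values of the network elsewhere do not matter.

\begin{theorem}\label{thm:band}
Let $\E|X|^2\le d$, and let the network be $\kappa$-accurate on a band $(G_\sigma)$ of width $w$. Let $c_0=10^{-5}$, $L\ge1$ and $b=4L/N$, and assume
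\begin{equation}\label{eq:cond}
\frac{L^2}N+\kappa^2L+\frac1{\smax^2}\le c_0w^2 .
\end{equation}
Put
\[
\delta=6\exp\left(-c_0w^2\min\{d,N/L^2\}\right)+2Ne^{-w^2d/2}.
\]
Then Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability at least $1-\delta$, it makes at most $2N$ evaluations and $y_k\in G_{c\sigma_k}$ for every $k$.
\item Every event $A$ of trajectories satisfies $Q(A)\le e^{w^2d/2}P(A)+\delta$.
\item With probability at least $1-\delta-e^{-w^2d}$, its output is within $(1+2w)\smin\sqrt d$ of $S$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:band}, and we have not optimized its constants. To apply the theorem, fix $\smin\le1$ and a failure probability $\delta_0\le1/2$. Take $\smax=600/w$, so that $L=\log(600/(w\smin))$. For a large absolute constant $C$, it is enough that
\[
N=\frac{CL^2}{w^2}\log\frac1{\delta_0},\qquad
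\kappa\le\frac{w}{C\sqrt L},\qquad
d\ge\frac C{w^2}\log\frac N{\delta_0}.
\]
Some lower bound on $w^2d$ is needed, because otherwise the band may miss most of the noisy data. There is no upper bound on $d$.

\section{Sample Efficiency}

We now examine how far these bounds can be improved. Both proofs are in Appendix \ref{app:lower}.

\subsection{Limit of the Transfer Part}

\begin{property}\label{pr:sharp}
Let $\mu=\mathcal N(0,I)$. Consider a sampler that draws its grid in advance, with $\E n=N$, and uses the transfer $\chi$ with data predictions that are arbitrary functions of the grid and the past states. Put $L'=\frac12\log\frac{1+\smin^{-2}}{1+\smax^{-2}}$ and $h(t)=t+e^{-t}-1$. Then
\[
\KL(Q\|P)\ge\frac d2\,(N+1)\,h\!\left(\frac{2L'}{N+1}\right).
\]
\end{property}

The right side is asymptotic to $dL'^2/N$ as $N\to\infty$. With $b=2L/N$, the discretization term in (\ref{eq:kl}) is asymptotic to $2dL(L+\frac12)/N$. So when $L'$ is comparable to $L\ge1$, no gradient part improves this term by more than a constant factor. This statement concerns trajectories. The output law alone may converge faster.

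\subsection{Limit of All Methods}

\begin{theorem}\label{thm:lower}
Fix $0<w\le1/25$, $\kappa>0$, $0<\smin\le1/16$ and an integer
\[
m\le\frac1{50w}\log\frac1{8\smin}.
\]
The following holds for all sufficiently large $d$. For every randomized algorithm that makes at most $m$ adaptive network evaluations, there are data with $\E|X|^2\le d$ and a network that is $\kappa$-accurate on a band of width $w$, such that the output is farther than $2\smin\sqrt d$ from $S$ with probability greater than $1/2$.
\end{theorem}

The proof adapts the random codebook construction of \citet{xun} to Definition \ref{def:band}. Together, Theorems \ref{thm:band} and \ref{thm:lower} show that, for small $\kappa$ and large $d$, the worst-case cost of reaching the data lies between $w^{-1}$ and $w^{-2}$, up to logarithms of $1/(w\smin)$.

\section{Discussion}

We have shown that a pseudo linear two-step method can follow the high-density region of arbitrary data, at a cost that depends on the relative width of the region and not on the dimension. Three questions remain open. 1) We do not know the optimal exponent of $1/w$, which lies between one and two. 2) The proof uses the injected noise, the Poisson grid and the weight $b>0$. We do not know whether the same conclusion holds for plain DDPM, DDIM or the original PNDMs, and we have not tested Algorithm \ref{alg} on trained networks. 3) When $N\ll d$, our bounds allow the sampler to concentrate on a small part of the data. It would be useful to find weak conditions on $\mu$ that also guarantee diversity in this regime.

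\begin{thebibliography}{99}\small
\bibitem[Alieva et al.(2026)]{alieva} A. Alieva, G. Iyer, A. Novikov and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
\bibitem[arXiv:2612.27482(2026)]{accuracy} Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem[arXiv:2612.31494(2026)]{settling} Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem[Benton et al.(2024)]{benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem[Chatterjee and Diaconis(2018)]{cd} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.
\bibitem[Chen et al.(2023)]{chen23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
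\bibitem[Chen et al.(2026)]{chen26} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem[Conforti et al.(2025)]{conforti} G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci., 2025.
\bibitem[Crooks(1998)]{crooks} G. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. J. Stat. Phys., 1998.
\bibitem[Even et al.(2021)]{even} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massouli\'e and A. Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
\bibitem[Fashing and Tomasi(2005)]{fashing} M. Fashing and C. Tomasi. Mean shift is a bound optimization. IEEE TPAMI, 2005.
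\bibitem[Gatmiry et al.(2026)]{gatmiry} K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\bibitem[Ho et al.(2020)]{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem[Kandasamy and Nagaraj(2024)]{poisson} S. Kandasamy and D. Nagaraj. The Poisson midpoint method for Langevin dynamics. NeurIPS, 2024.
\bibitem[Lee et al.(2022)]{lee} H. Lee, J. Lu and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.
\bibitem[Liu et al.(2022)]{liu} L. Liu, Y. Ren, Z. Lin and Z. Zhao. Pseudo numerical methods for diffusion models on manifolds. ICLR, 2022. arXiv:2202.09778.
\bibitem[Lu et al.(2022)]{lu} C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li and J. Zhu. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.
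\bibitem[Permenter and Yuan(2024)]{permenter} F. Permenter and C. Yuan. Interpreting and improving diffusion models from an optimization perspective. ICML, 2024.
\bibitem[Pidstrigach(2022)]{pid} J. Pidstrigach. Score-based generative models detect manifolds. NeurIPS, 2022.
\bibitem[Potaptchik et al.(2024)]{pota} P. Potaptchik, I. Azangulov and G. Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046, 2024.
\bibitem[Shen and Lee(2019)]{shen} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
\bibitem[Sivak et al.(2013)]{sivak} D. Sivak, J. Chodera and G. Crooks. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. Phys. Rev. X, 2013.
\bibitem[Sohl-Dickstein et al.(2015)]{sohl} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.
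\bibitem[Song et al.(2021)]{song} J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. ICLR, 2021.
\bibitem[Xun and Price(2026)]{xun} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem[Yang and Wibisono(2022)]{yang} K. Y. Yang and A. Wibisono. Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512, 2022.
\bibitem[Zhang et al.(2023)]{zhang} G. Zhang, K. Niwa and W. B. Kleijn. Lookahead diffusion probabilistic models for refining mean estimation. CVPR, 2023.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Related Work}\label{app:related}

Convergence of diffusion samplers for general data is usually proved by averaging the error over the exact process \citep{chen23}. This bounds $\KL(P\|Q)$. The bound is nearly linear in the dimension \citep{benton,conforti} or in the intrinsic dimension \citep{pota}, and Theorem \ref{thm:kl} attains these orders in the opposite direction. Recent work improves the query complexity of accurate sampling \citep{chen26,gatmiry,settling,accuracy}. The bound of \citet{gatmiry} has no explicit $d$, but it is quadratic in the radius of the data, which is of order $\sqrt d$ for images. \citet{xun} show that nearly $\sqrt d$ queries are necessary with polynomially accurate scores. This is consistent with Theorem \ref{thm:band}, since an exceptional set of polynomially small mass corresponds to $w$ of order $\sqrt{(\log d)/d}$.

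Bounds in our direction were proved by \citet{lee} and \citet{yang} under a log-Sobolev inequality and Lipschitz conditions. Convergence to the support of the data was studied in continuous time by \citet{pid}, for denoisers that approximate a projection by \citet{permenter}, and with large steps and score errors under a manifold hypothesis by \citet{alieva}. Theorem \ref{thm:band} makes no geometric assumption on the data, and it controls every sufficiently rare event.

Several ingredients have earlier sources. Extrapolating data predictions is common in practice \citep{lu,zhang}. Random evaluation times are used by \citet{shen} and \citet{poisson}. Balancing a continuous drift against descent steps at Poisson times is the idea behind continuized acceleration \citep{even}. The identity in Property \ref{pr:ratio} is an instance of the heat and work relation of \citet{crooks}, which \citet{sivak} apply to discretization error. The quadratic upper bound in (\ref{eq:U}) underlies mean shift \citep{fashing}. The new ingredient is the energy (\ref{eq:heat}), taken at a point ahead of the state on the DDIM line, for which the two terms of Property \ref{pr:work} match.

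\subsection{Proof of the Energy Balance}\label{app:energy}

\begin{proof}[Proof of Property \ref{pr:ratio}]
Condition on the grid. Write $z_k=x_k/\sigma_k$ and $\rho_k=\sigma_k/\sigma_{k-1}$. The values of $\xi$ at the start and end of the $k$th step are
\[
\xi^+_{k-1}=z_{k-1}-u_{k-1}/\sigma_{k-1},\qquad\xi^-_k=z_k-u_{k-1}/\sigma_k.
\]
Here $u_{k-1}$ is a function of the past states. Under $Q$, $z_0$ is standard Gaussian, and given the past, $\xi_k^--\rho_k\xi^+_{k-1}\sim\mathcal N(0,(1-\rho_k^2)I)$. Under $P$, $z_{n+1}$ has density $(2\pi)^{-d/2}e^{-U(\cdot,a_L)}$, and given the later states, $z_{k-1}-\rho_kz_k\sim\mathcal N(0,(1-\rho_k^2)I)$. Since $z_{k-1}-\rho_kz_k=\xi_{k-1}^+-\rho_k\xi_k^-$, step $k$ contributes
\[
\frac{|\xi^+_{k-1}-\rho_k\xi^-_k|^2-|\xi_k^--\rho_k\xi^+_{k-1}|^2}{2(1-\rho_k^2)}
=-\frac{|\xi_k^-|^2-|\xi^+_{k-1}|^2}2
\]
to $\ell$. The two endpoint densities contribute $U(z_{n+1},a_L)-|\xi_0|^2/2$. Summing gives $\ell=U(z_L,a_L)-H_L$.

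Now drop the time index $L$. For every $X\in S$ we have $z-aX=c(z'-a'X)+b\xi$. Convexity of the squared norm gives
\[
c|z'-a'X|^2+b|\xi|^2\ge|z-aX|^2\ge c|z-aX|^2+b\,\dist(z,aS)^2 .
\]
Divide by $-2c$, exponentiate and integrate against $\mu$. This yields
\[
\mathcal E\ge c\,U(z,a)+\tfrac b2\dist(z,aS)^2=U(z,a)-bJ(z).
\]
Hence $c\ell\le\mathcal E-cH=W+bH$ and $\ell\le\mathcal E+bJ-H=W+bJ$.
\end{proof}

\begin{proof}[Proof of Property \ref{pr:work}]
Between evaluations $u$ is fixed. Put $Y=X-u$ and
\begin{equation}\label{eq:g}
g(\xi,s)=U(a'_su+\xi,a'_s)-\tfrac12|\xi|^2=-\log\E\exp\left(a'_s\,\xi\cdot Y-\tfrac12a_s'^2|Y|^2\right).
\end{equation}
Then $\mathcal E=cg+|\xi|^2/2$, so $\dd W=c\,\dd g$. Let $\langle\cdot\rangle$ be the average under $\mu$ tilted by the exponential in (\ref{eq:g}). Differentiating, we obtain
\begin{gather*}
\nabla g=e-\xi=-v=-a'\langle Y\rangle,\qquad
\operatorname{tr}\nabla^2g=-a'^2\langle|Y|^2\rangle+|v|^2,\\
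\partial_sg=-\xi\cdot v+a'^2\langle|Y|^2\rangle.
\end{gather*}
Thus $\partial_sg-\xi\cdot\nabla g+\operatorname{tr}\nabla^2g=|v|^2$. It\^o's formula for (\ref{eq:ou}) gives (\ref{eq:drift}).

At an evaluation $H$ does not jump. Write $\xi,e,v$ for the left limits, and $j=v-r_k$. By (\ref{eq:jumps}), $\nabla^2U\preceq I$ and $b+c=1$,
\begin{align*}
\Delta\mathcal E
&\le c\left(b\,j\cdot e+\tfrac12b^2|j|^2\right)+b\left(-c\,j\cdot\xi+\tfrac12c^2|j|^2\right)\\
&=bc\left(-j\cdot v+\tfrac12|j|^2\right)=\tfrac{bc}2\left(|r_k|^2-|v|^2\right).\qedhere
\end{align*}
\end{proof}

We record two consequences, assuming $\E|X|^2<\infty$. First, Jensen's inequality in (\ref{eq:g}) with $u=0$ gives
\[
W_0=c\,g(\xi_0,0)\le M_0:=-a_0\,\xi_0\cdot\E X+\frac{a_0^2\,\E|X|^2}{2c}.
\]
Define
\[
M_s=M_0+c\int_0^s|v_t|^2\dd t-c\sqrt2\int_0^sv_t\cdot\dd B_t-\frac{bc}2\sum_{s_k\le s}|v_{s_k-}|^2 .
\]
Here and below, sums run over the evaluations $1\le k\le n$. Property \ref{pr:work} gives
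\begin{equation}\label{eq:WM}
W_s\le M_s+\frac{bc}2\sum_{s_k\le s}|r_k|^2 .
\end{equation}
Second, $\exp(H_s-|\xi_0|^2/2-sd)$ is the stochastic exponential of $\sqrt2\int\xi\cdot\dd B$. It is therefore a nonnegative supermartingale that starts at one. Jensen's inequality and the maximal inequality give, for $t\ge0$,
\begin{equation}\label{eq:H}
\E H_L\le d\left(L+\tfrac12\right),\qquad
\Pr\Big(\sup_{s\le L}H_s>\tfrac12|\xi_0|^2+dL+t\Big)\le e^{-t}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:kl}}\label{app:kl}

We may assume $\Gamma<\infty$. The process $|v_{s-}|^2$ is predictable, so the sum in $M$ has compensator $(N/L)\int_0^s|v_t|^2\dd t$. Since $bN/L\ge2$, $M$ is a local supermartingale. By (\ref{eq:WM}) and $\mathcal E\ge0$,
\[
M_s\ge-\sup_{t\le L}H_t-\frac{bc}2\sum_{k=1}^n|r_k|^2 .
\]
The right side is integrable by (\ref{eq:H}). Fatou's lemma along a localizing sequence gives $\E M_L\le\E M_0$, and hence $\E W_L\le c\Gamma$. Now take expectations in the first inequality of (\ref{eq:ell}) and use (\ref{eq:H}). This proves (\ref{eq:kl}). In particular, $\KL(Q\|P)$ is finite.

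For (\ref{eq:klk}), let $o_1,\dots,o_K$ be the centers of the cover. Partition $S$ into at most $K$ cells, each contained in one of the balls, and let $C(X)$ be the cell of $X$. Under $P$ we have $z_L=aX+Z$ with $a=1/\smin$. Put $t=\min_i|z_L-ao_i|$, so that $t\le|Z|+d^{-1/2}$. Restricting the integral in $U$ to $C(X)$, and using the cover, we get
\[
U(z_L,a)\le\log\frac1{\mu(C(X))}+\frac12\left(|Z|+\frac2{\sqrt d}\right)^2,\qquad
\dist(z_L,aS)^2\ge t^2-\frac{2t}{\sqrt d}.
\]
Therefore
\[
J(z_L)\le\log\frac1{\mu(C(X))}
+\max_i\left(aZ\cdot(o_i-X)-\frac{a^2}2|o_i-X|^2\right)
+\left(\frac{3|Z|}{\sqrt d}+3\right).
\]
The exponential of each of the first two terms has mean at most $K$. By Gaussian concentration, the exponential of the third has mean at most $e^{11}$. H\"older's inequality gives $\E_Pe^{J/3}\le(K^2e^{11})^{1/3}$. The Donsker--Varadhan inequality then gives
\[
\E_QJ\le3\,\KL(Q\|P)+2\log K+11.
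\]
By the second inequality of (\ref{eq:ell}), $\KL(Q\|P)\le\Gamma+b\,\E_QJ$. Since $3b\le1/2$, rearranging proves (\ref{eq:klk}).\qed

\subsection{Proof of Theorem \ref{thm:band}}\label{app:band}

Put $\eta=w^2/2$. By (\ref{eq:cond}), $b\le4c_0w^2/L\le1/2$ and $\kappa\le1$. Define the \emph{repaired} network to be $\epsilon_\theta$ on the band and $\epsilon_*$ elsewhere. Its error is at most $\kappa\sqrt d$ everywhere. Run the algorithm with both networks, using the same randomness. The runs agree unless the repaired run makes a query outside the band. Steps 1--3 concern the repaired run.

\textbf{Step 1: a good event.} Let $D=400dL$, let $\tau=L\wedge\inf\{s:|v_s|^2>D\}$, and let $\alpha=\min\{1/2,1/(bD)\}$. The Poisson rate is $4/b$. So the drift of $\exp(\alpha(M_s-M_0))$, divided by its value, is
\[
\alpha c(1+\alpha c)|v|^2+\frac4b\left(e^{-\alpha bc|v|^2/2}-1\right).
\]
For $0<s\le\tau$ we have $\alpha bc|v_{s-}|^2/2\le1/2$. Since $e^{-y}-1\le-3y/4$ on $[0,1/2]$, the second term is at most $-\frac32\alpha c|v|^2$. The first is at most $\frac32\alpha c|v|^2$. Thus the process stopped at $\tau$ is a nonnegative supermartingale.

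Let $\zeta$ solve (\ref{eq:ou}) with the same $B$, with $\zeta_0=\xi_0$ and with no jumps. Then $|\zeta_s|^2/2$ is given by the formula for $H_s$ with $\zeta$ in place of $\xi$. So it obeys the tail bound in (\ref{eq:H}). Let $\Omega$ be the event on which the following hold:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $n\le2N$;
\item $\sup_sH_s\le4dL$ and $\sup_s|\zeta_s|^2/2\le4dL$;
\item $M_0\le\eta d/16$;
\item $\sup_{s\le\tau}(M_s-M_0)\le\eta d/16$.
\end{enumerate}
Condition (i) fails with probability at most $e^{-N/3}$. Condition (ii) fails with probability at most $e^{-d/2}+2e^{-d}$, by $\Pr(|\xi_0|>2\sqrt d)\le e^{-d/2}$ and (\ref{eq:H}) with $t=d$. The variable $M_0$ is Gaussian, with mean and variance at most $a_0^2d\le2c_0\eta d$. So (iii) fails with probability at most $e^{-\eta d}$. By the maximal inequality, (iv) fails with probability at most $e^{-\alpha\eta d/16}$, where
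\[
\frac{\alpha\eta d}{16}=\min\left\{\frac{w^2d}{64},\frac{w^2N}{51200L^2}\right\}.
\]
Hence $\Pr(\Omega^c)\le6\exp(-c_0w^2\min\{d,N/L^2\})$.

\textbf{Step 2: bounds on $\Omega$.} Work on $\Omega$ and let $s\le\tau$. By (\ref{eq:WM}),
\[
W_s\le\eta d/8+4\kappa^2dL\le\eta d/4.
\]
So $\mathcal E_s=W_s+H_s\le5dL$, and (\ref{eq:U}) gives $|e_s|^2\le2\mathcal E_s/c\le20dL$. Every network output up to time $\tau$ therefore satisfies $|\hat e_k|\le6\sqrt{dL}$. Also $|\zeta_s|\le3\sqrt{dL}$. The difference $\xi-\zeta$ starts at zero and contracts between evaluations. At an evaluation it becomes $b(\xi-\zeta)+c(\hat e_k-\zeta)$. By induction, $|\xi_s-\zeta_s|\le9\sqrt{dL}$. Thus
\begin{equation}\label{eq:xi}
|\xi_s|\le12\sqrt{dL},\qquad|v_s|\le17\sqrt{dL}<\sqrt D .
\end{equation}
These bounds include $s=\tau$, so right-continuity forces $\tau=L$. By (\ref{eq:ell}),
\[
c\,\ell\le\eta d/4+16dL^2/N\le\eta d/2.
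\]
Hence $\ell\le\eta d$ on $\Omega$. For every event $A$ of trajectories, it follows that
\begin{equation}\label{eq:dom}
\Pr(\Omega\cap\{\text{the repaired trajectory is in }A\})\le e^{\eta d}P(A).
\end{equation}

\textbf{Step 3: the queries.} Let $A_0$ be the event that, for some $1\le k\le n$, the closed ball of radius $w\sigma_k\sqrt d/8$ around $x_k$ is not contained in $G_{c\sigma_k}$. (We complete the probability spaces, so that this event is measurable.) Under $P$, given the grid, we can write
\[
x_k=\tilde x+\sigma_k\sqrt{1-c^2}\,Z,\qquad\tilde x\sim p_{c\sigma_k}.
\]
Except with probability $e^{-w^2d}$, the ball of radius $wc\sigma_k\sqrt d\ge w\sigma_k\sqrt d/2$ around $\tilde x$ lies in $G_{c\sigma_k}$. Except with probability $e^{-2d}$, we have $|Z|\le3\sqrt d$, and then $|x_k-\tilde x|\le3\sqrt{2b}\,\sigma_k\sqrt d\le w\sigma_k\sqrt d/8$. A union bound and $\E n=N$ give $P(A_0)\le2Ne^{-w^2d}$.

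On $\Omega$, (\ref{eq:xi}) gives
\[
|y_k-x_k|=b\sigma_k|\xi_{s_k-}|\le12b\sqrt L\,\sigma_k\sqrt d\le w\sigma_k\sqrt d/8 .
\]
So all queries lie in the band on $\Omega\setminus A_0$. By Step 1 and (\ref{eq:dom}), this event has probability at least $1-\delta$.

\textbf{Step 4: conclusion.} The two runs agree on $\Omega\setminus A_0$. This proves (a), and (b) follows from (\ref{eq:dom}). Under $P$, the last state is farther than $(1+2w)\smin\sqrt d$ from $S$ with probability at most $\Pr(|Z|>(1+2w)\sqrt d)\le e^{-2w^2d}$. So (c) follows from (b).\qed

\subsection{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Property \ref{pr:sharp}]
Condition on the grid, and use the notation $z_k,\rho_k$ of Appendix \ref{app:energy}. Given the past, $z_k$ is Gaussian under both laws. Its covariance is $(1-\rho_k^2)I$ under $Q$ and $e^{t_k}(1-\rho_k^2)I$ under $P$, where
\[
t_k=\log\frac{1+\sigma_k^{-2}}{1+\sigma_{k-1}^{-2}},\qquad\sum_{k=1}^{n+1}t_k=2L'.
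\]
Whatever the means are, step $k$ contributes at least $d\,h(t_k)/2$ to the divergence. Since $h$ is convex, the total is at least $\frac d2(n+1)h(2L'/(n+1))$. This expression is convex in $n$, so we may average over the grid by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Below, $o(1)$ refers to $d\to\infty$ and is uniform over queries and algorithms.

\textbf{The instance.} Let $R_{\max}=\log(1/(8\smin))$. Draw $R$ uniformly from $[0,R_{\max}]$ and put $K=\lceil e^{Rd}\rceil$. Let $\mu$ be uniform on $K$ independent points $X_i\sim\mathcal N(0,I/4)$. For a pair $(x,\sigma)$, write $z=x/\sigma$, $\gamma=1/(4\sigma^2)$ and $I_\sigma=\frac12\log(1+\gamma)$. Let $G_\sigma$ be the set of $x$ satisfying
\begin{equation}\label{eq:shell}
\left|\frac{|z|}{\sqrt{(1+\gamma)d}}-1\right|\le7w
\qquad\text{and}\qquad\dist(x,S)\le(1+3w)\sigma\sqrt d .
\end{equation}
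Let $\epsilon_0(x,\sigma)=z/(1+\gamma)$, which does not depend on $\mu$. Define $\epsilon_\theta=\epsilon_*$ where $x\in G_\sigma$ and $|\epsilon_*-\epsilon_0|>\kappa\sqrt d$. Define $\epsilon_\theta=\epsilon_0$ everywhere else. This network is $\kappa$-accurate on $(G_\sigma)$.

We check that the instance is admissible with probability $1-o(1)$. Chebyshev's inequality gives $K^{-1}\sum_i|X_i|^2\le d$ with probability $1-o(1)$. Call $X_i$ typical if $\big|2|X_i|-\sqrt d\big|\le3w\sqrt d$. For large $d$, each point is atypical with probability at most $e^{-4w^2d}$. By Markov's inequality, the atypical fraction is at most $e^{-2w^2d}$ with probability $1-o(1)$. Now fix a typical $X_i$ and any $\sigma$. The norm $|X_i/\sigma+Z|$ is $1$-Lipschitz in $Z$, and its mean is within $1$ of $(|X_i|^2/\sigma^2+d)^{1/2}$. That number is within a relative error $3w$ of $\sqrt{(1+\gamma)d}$. Except with probability $3e^{-2w^2d}$, the norm is within $2w\sqrt d$ of its mean and $|Z|\le(1+2w)\sqrt d$. In that case the whole ball of radius $w\sigma\sqrt d$ around $X_i+\sigma Z$ satisfies (\ref{eq:shell}), once $d\ge w^{-2}$. Since $4e^{-2w^2d}\le e^{-w^2d}$ for large $d$, the family $(G_\sigma)$ is a band of width $w$.

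\textbf{One query.} Fix $(x,\sigma)$ and $R$ with $|R-I_\sigma|>11w$. We claim that $\epsilon_\theta(x,\sigma)=\epsilon_0(x,\sigma)$ with probability $1-o(1)$. We may assume the first condition of (\ref{eq:shell}), since otherwise the claim holds by definition. Put $t=|z|^2/((1+\gamma)d)$. The points $Y_i=X_i/\sigma$ have law $\nu=\mathcal N(0,\gamma I)$. Let $\pi=\mathcal N\big(\frac{\gamma z}{1+\gamma},\frac\gamma{1+\gamma}I\big)$. Then
\[
\Lambda(y):=\frac{\dd\pi}{\dd\nu}(y)=\exp\left(dI_\sigma+\frac{td}2-\frac{|z-y|^2}2\right).
\]

Suppose first that $R<I_\sigma-11w$. On the ball $|z-y|\le(1+3w)\sqrt d$ we have $\Lambda\ge e^{d(I_\sigma-10w)}$. So some $Y_i$ lies in this ball with probability at most $Ke^{-d(I_\sigma-10w)}\le2e^{-wd}$. If none does, then $x\notin G_\sigma$, and the claim follows.

Suppose next that $R>I_\sigma+11w$. We use the truncation argument of \citet{cd}. Under $\pi$, the variable $\log\Lambda$ has mean
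\[
dI_\sigma+\frac d2(t-1)\frac\gamma{1+\gamma}\le d(I_\sigma+8w)
\]
and variance at most $3d$. So the set $T=\{\Lambda\le e^{d(R-w)}\}$ has $\pi(T^c)\le1/(w^2d)$. Let $f$ be a scalar or vector function with $\int|f|^2\dd\pi\le1$. Bounding the variance on $T$ and using the Cauchy--Schwarz inequality on $T^c$, we get
\[
\E\left|\frac1K\sum_i\Lambda(Y_i)f(Y_i)-\int f\,\dd\pi\right|\le e^{-wd/2}+2\sqrt{\pi(T^c)}=o(1).
\]
Apply this to the constant $1$ and to $f(y)=(z-y-\epsilon_0)/\sqrt d$, whose mean under $\pi$ is zero. It follows that
\[
\frac{\epsilon_*-\epsilon_0}{\sqrt d}=\frac{\sum_i\Lambda(Y_i)f(Y_i)}{\sum_i\Lambda(Y_i)}
\]
tends to zero in probability. This proves the claim. Averaging over $R$, a fixed query receives an answer different from $\epsilon_0$ with probability at most $22w/R_{\max}+o(1)$.

\textbf{The algorithm.} Fix the random seed of the algorithm and run it with the network $\epsilon_0$. Its queries and its output $\bar x$ do not depend on the instance. The run with $\epsilon_\theta$ is the same, except with probability $22wm/R_{\max}+o(1)\le0.44+o(1)$. A ball of radius $2\smin\sqrt d$ has volume at most $(8\pi e\smin^2)^{d/2}$, so its mass under $\mathcal N(0,I/4)$ is at most $(7\smin)^d$. Hence
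\[
\Pr\left(\dist(\bar x,S)\le2\smin\sqrt d\right)\le2e^{R_{\max}d}(7\smin)^d=2(7/8)^d .
\]
The success probability, averaged over seeds and admissible instances, is therefore at most $0.44+o(1)$. For large $d$, it is below $1/2$ on some admissible instance.
\end{proof}

\end{document}
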